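# Limits of Partially Quadratic Lyapunov Functions: Robust Local Stability Is Undecidable with One Zero Eigenvalue and One Time-Varying Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Peet showed that a locally asymptotically stable Ordinary Differential Equation (ODE), whose linearization has one simple zero eigenvalue and is otherwise stable, has a Lyapunov Function (LF) that is quadratic in all but one variable. This paper shows that their result does not survive one bounded time-varying parameter, even if the parameter leaves the linearization unchanged. For all $n,d\ge2$ we give such a polynomial system on $\mathbb R^n$ that has a Sum-of-Squares (SOS) common LF, but no $C^1$ common LF of degree at most $d$ in any direction. The main result is that no effectively checkable class of certificates can fill the gap. In a fixed large dimension, robust local asymptotic stability is undecidable for quadratic ODEs with rational coefficients, linearization $\mathrm{diag}(0,-1,\dots,-1)$ and one time-varying coefficient. Without that coefficient the problem is polynomial-time equivalent to the sign problem PosSLP, and reduces to one semidefinite program of polynomial size.

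## I. Introduction

Nonlinear Ordinary Differential Equation (ODE) models often have many states, and coefficients that drift in time. Their stability is usually certified by finding one Lyapunov Function (LF) that is common to all values of the coefficients. Sum-of-Squares (SOS) programming can perform this search, but it scales poorly unless the LF is known to have some structure.

Jones and Peet [1] obtained such a structure, for ODEs with constant coefficients, from the Center Manifold Theorem. Under a hypothesis on the reduced dynamics, they showed that local asymptotic stability is certified by a *partially quadratic* LF,
$$V(x,y)=J(x)+y^\top H(x)+y^\top Py, \tag{1}$$
where $x$ collects the center variables and $y$ the stable variables. No extra hypothesis is needed when $x$ is a scalar [1, Cor. 1]. Earlier constructions of LFs in critical cases appear in [2].

The question studied here is whether the stable variables remain this simple when a nonlinear term contains a time-varying parameter. If there are no center variables they do, since a quadratic LF of the linearization is then a common LF. With center variables, each parameter trajectory still has a time-dependent center manifold [3]. We show that the answer is nevertheless negative with just one center variable and one parameter.

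- The number of variables that must enter a common LF non-quadratically can jump from $1$ to the full dimension $n$. Replacing "quadratic" by any other fixed degree does not help (Thm. 1).
- Robust local asymptotic stability is undecidable for quadratic vector fields of a fixed large dimension, even if every constant parameter value gives an ODE covered by [1] (Thm. 2). Consequently, some robustly stable systems of this kind have no semialgebraic common LF (Cor. 1).
- Without the parameter, the same problem is equivalent to PosSLP and reduces to exact feasibility of a Semidefinite Program (SDP) of polynomial size (Thm. 3).

Earlier negative results place the difficulty elsewhere. Switched linear systems can need common LFs of arbitrarily high degree [4], and boundedness of matrix products is undecidable [5], but there the linear part itself switches. For a single ODE, deciding stability is NP-hard in degree three [6] and $\forall\mathbb R$-hard in degree two [7], using a growing number of center variables. The closest works are those of Korda [8] and of Shevchenko, Liu and Liu [9], who proved that Lyapunov stability and asymptotic stability, respectively, are undecidable in fixed dimension. Their local results use homogeneous vector fields with zero linearization, so that every variable is a center variable. In our systems all variables but one are linearly stable, and our proofs do not use [8], [9].

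Three ideas in the proof of Thm. 2 are borrowed. Detecting integers with sinusoids is classical [10], [11]. Fast oscillating inputs are a standard way to move in directions that are not directly actuated [12]. The reduction to degree two is a variant of dissipative quadratization [13].

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_R(0)$ for the open ball of radius $R$ about the origin, and $e_i$ for the $i$-th unit vector. A matrix is Hurwitz if its eigenvalues have negative real parts. Constants in $O(\cdot)$ may depend on the ODE and on functions fixed beforehand. They never depend on time, the input or the initial condition.

## III. Uncertain ODEs and Common LFs

Consider the ODE
$$\dot z(t)=f(z(t))+u(t)\,g(z(t)),\qquad z=(x,y)\in\mathbb R\times\mathbb R^{n-1}, \tag{2}$$
where the *input* $u:[0,\infty)\to[-1,1]$ is measurable. Throughout, $f$ and $g$ are polynomial and satisfy
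$$f(0)=g(0)=0,\qquad Dg(0)=0,\qquad Df(0)=\mathrm{diag}(0,A_2),\quad A_2\text{ Hurwitz}. \tag{3}$$
A constant input gives a *frozen* ODE.

*a) Robust stability:* Let $\phi(z,t,u)$ be the solution map of ODE (2).

**Definition 1:** ODE (2) is *robustly stable* if for each $\varepsilon>0$ there is $\delta>0$ such that $\|\phi(z,t,u)\|<\varepsilon$ for all $z\in B_\delta(0)$, $t\ge0$ and inputs $u$. It is *robustly Locally Asymptotically Stable (LAS)* if, in addition, $\phi(z,t,u)\to0$ as $t\to\infty$, uniformly over all inputs and all $z$ in some ball $B_\delta(0)$.

*b) Common LFs:* A *common LF* is a $C^1$ function $V$ on some ball $B_R(0)$ with $V(0)=0$ and
$$V(z)>0,\qquad \nabla V(z)^\top(f(z)+ug(z))<0\qquad\text{for } z\ne0,\ |u|\le1.$$
Equivalently, $V$ is a LF for both $f+g$ and $f-g$. By the usual Lyapunov argument, a common LF implies that the ODE is robustly LAS.

**Definition 2:** A function $V$ has *degree at most $d$ in the direction* $v\neq0$ if, on some ball about the origin, its restriction to every line parallel to $v$ is a polynomial of degree at most $d$.

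The coefficients may vary from line to line. A function that has the form (1) in some linear coordinates, with at least one quadratic variable, has degree at most two in some direction.

*c) Frozen ODEs:* By [1, Cor. 1], every LAS frozen ODE has a LF of the form (1) with $n-1$ quadratic variables. Lyapunov's test for the stability of a frozen ODE is recalled in Lem. 4 of the Appendix.

## IV. Nonexistence of Common Partially Quadratic LFs

Fix $n,d\ge2$, and set
$$N=6d+1,\qquad \xi(z)=x+x^{2d}y_1,\qquad \Delta(z)=1+2d\,x^{2d-1}y_1.$$
Consider the ODE
$$\begin{aligned}\dot x&=x^{2d}(y_1-ux^2)-x^N,\\ \dot y_j&=\Delta(z)\,(-jy_j+ux^2),\qquad j=1,\dots,n-1.\end{aligned}\tag{4}$$
It satisfies Eq. (3), and direct differentiation gives $\dot\xi=-\Delta x^N$ for every input. We first show that the input moves $y$ freely within a thin region, on which a common LF must therefore be almost a function of $\xi$.

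**Lemma 1:** Let $V$ be a common LF of ODE (4), and let $F(c)=V(c,0)$. There is $\kappa>0$ such that
$$V(z)=F(\xi(z))+O(\xi(z)^N) \tag{5}$$
for all $z$ near the origin with $\xi(z)>0$ and $\|y\|\le\kappa\,\xi(z)^2$.

*Proof:* The linear system $y_j'=-jy_j+\tilde u$ is controllable. Hence, for some $\kappa>0$, any two points of norm at most $\kappa$ are joined in unit time by a continuous control with $|\tilde u|\le1/2$.

Use $(\xi,y)$ as local coordinates, and change time by $d\tau=\Delta\,dt$. Let $c>0$ be small and let $\|y^0\|,\|y^1\|\le\kappa c^2$. Choose $\tilde u$ joining $y^0/c^2$ to $y^1/c^2$. Start at $(\xi,y)=(c,y^0)$ and apply $u=\tilde u(\tau)c^2/x^2$. Then
$$\frac{dy_j}{d\tau}=-jy_j+c^2\tilde u,\qquad \frac{d\xi}{d\tau}=-x^N.$$
For $\tau\in[0,1]$ we have $y=O(c^2)$ and $x=c(1+o(1))$, so $|u|\le1$. The solution ends at $(c+O(c^N),y^1)$.

The function $V$ is Lipschitz and decreases along this solution. Its value at $(c,y^1)$ therefore exceeds its value at $(c,y^0)$ by at most $O(c^N)$. Taking first $y^0=0$ and then $y^1=0$ gives Eq. (5). ∎

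**Theorem 1 (No variable can have low degree):** Let $n,d\ge2$. ODE (4) has a SOS common LF of degree $6d+2$, and each of its frozen ODEs has a LF of the form (1) with $n-1$ quadratic variables. However, no common LF has degree at most $d$ in any direction.

*Proof:* The SOS polynomial $V=\xi^2+\|y\|^{N+1}$ is positive definite and satisfies
$$\dot V/\Delta\le-2x^{N+1}-(N+1)\|y\|^{N+1}+O(\|z\|^{N+2}).$$
It is thus a common LF. The frozen ODEs are therefore LAS, and [1, Cor. 1] applies to them.

Now suppose some common LF $V$ has degree at most $d$ in the direction of a unit vector $v$, and let $v_x$ be the $x$-component of $v$. For small $c>0$ put $z_c=(c,0)$ and $h=\kappa c^2/4$, and define
$$p_c(t)=V(z_c+tv),\qquad q_c(t)=\frac{V(z_c+he_2+tv)-V(z_c+tv)}{h}.$$
Both are polynomials of degree at most $d$. Since $V\in C^1$, they converge on a fixed interval as $c\to0$, and hence coefficientwise. Their limits are $p_0(t)=V(tv)$ and $q_0(t)=\partial_{y_1}V(tv)$. Positive definiteness of $V$ implies that $p_0$ is not constant.

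First suppose $v_x=0$. For $|t|\le h$, Lem. 1 applies at $z_c+tv$, where $\xi=c+O(c^{2d}h)$. Hence
$$p_c(t)-p_c(0)=O(c^{2d}h+c^N)=o(h^d).$$
By Lem. 5 of the Appendix, $p_0(t)-p_0(0)=O(t^{d+1})$. So $p_0$ is constant, a contradiction.

Next suppose $v_x\ne0$. Then $\nabla\xi(0)^\top v\neq0$, and the implicit function theorem gives an analytic function $\chi(t,c,h)$ near the origin such that
$$\xi(z_c+he_2+tv)=\xi\big(z_c+(t+h\chi)v\big).$$
Differentiating in $h$ shows that
$$\chi(t,0,0)=\frac{(v_xt)^{2d}}{\nabla\xi(tv)^\top v},$$
which vanishes to order exactly $2d$. For $|t|\le h$ and small $c$, both points $z_c+he_2+tv$ and $z_c+(t+h\chi)v$ have $\|y\|\le2h$, and they share the value $\xi=c(1+o(1))$. By Lem. 1 their values of $V$ differ by $O(c^N)$. Dividing by $h$ gives
$$E_c(t):=q_c(t)-\frac{p_c(t+h\chi)-p_c(t)}{h}=O(c^{N-2})=o(h^{3d-1}).$$
On a fixed complex disc, $E_c$ converges uniformly to $q_0-p_0'\,\chi(\cdot,0,0)$. Lem. 5 now yields
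$$q_0(t)=p_0'(t)\,\chi(t,0,0)+O(t^{3d}).$$
The lowest nonzero term of the product has degree between $2d$ and $3d-1$. This contradicts $\deg q_0\le d$. ∎

*An Illustrative Example:* The basic obstruction is already visible in $\dot x=-x^5$, $\dot y=-y+ux^2$, which has the common LF $x^2+y^4$. Suppose there were a common LF of the form (1), so that $P>0$. Adding the inequalities $\dot V<0$ at $(y,u)=(x^2/2,1)$ and $(y,u)=(-x^2/2,-1)$ gives $Px^4<2J'(x)x^5$. This fails for small $x\neq0$.

## V. Undecidability of Robust Local Stability

Thm. 1 leaves open whether some richer class of certificates always succeeds. To exclude this, we convert a Diophantine equation into a running cost on curves. We then build an ODE whose input selects the curve, and whose center variable decays when the cost is large.

**Lemma 2:** Let $\Pi\in\mathbb Z[\nu_1,\dots,\nu_m]$ have degree at most $q$, where $q\ge1$, and let $p=3m+3$. One can compute a polynomial $L\ge0$ on $\mathbb R^p\times\mathbb R^p$, with integer coefficients and degree at most $6q+6$, such that:

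1. $L(S,0)\ge3$ for all $S$.
2. If $\Pi$ has no zero in $\mathbb Z^m$, then $\int_0^{14}L(S,\dot S)\,dt\ge42$ for every $C^1$ curve $S$.
3. If $\Pi$ has a zero in $\mathbb Z^m$, then $L(S^*,\dot S^*)\equiv0$ for some smooth periodic curve $S^*$.

*Proof:* Write $S=(\zeta,\nu,\sigma,\tau)\in\mathbb C\times\mathbb R^m\times\mathbb C^m\times\mathbb R$, and abbreviate $\omega_j=1+\sigma_j(\zeta-1)$. Let $\mathcal R(S,\dot S)$ be the polynomial vector with entries
$$\tfrac{d}{dt}\|S\|^2,\qquad \dot\nu_j,\qquad \dot\zeta-i\zeta,\qquad \dot\omega_j-i\nu_j\omega_j,\qquad |\zeta|^2-1,\qquad \Pi(\nu),$$
where $1\le j\le m$ and derivatives are expanded by the product rule. Let $K$ be one plus the sum of the absolute values of the coefficients of $\Pi$. Define
$$\Lambda=50q2^qK,\qquad L=\Lambda^2(2+\|S\|^2)^{2q}\|\mathcal R\|^2.$$

If $\dot S=0$ then $\|\mathcal R\|^2\ge|\zeta|^2+(|\zeta|^2-1)^2\ge3/4$, which proves 1).

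For 3), let $\nu$ be an integer zero of $\Pi$ and take $\zeta=e^{it}$. Take $\sigma_j=(\zeta^{\nu_j}-1)/(\zeta-1)$, which is a Laurent polynomial in $\zeta$. Finally choose $\tau(t)>0$ so that $\|S\|$ is a large constant.

For 2), suppose a curve has $\int_0^{14}L\,dt<42$. The Cauchy–Schwarz inequality gives
$$\int_0^{14}(2+\|S\|^2)^q\|\mathcal R\|\,dt<25/\Lambda<1.$$
In particular, $\|S\|^2$ varies by less than one. With $\rho^2=1+\max_t\|S\|^2$, we therefore have $2+\|S\|^2\ge\rho^2$ throughout, and so
$$\int_0^{14}\|\mathcal R\|\,dt<\varepsilon:=\frac{25}{\Lambda\rho^{2q}}. \tag{6}$$

Pick $t_0\in[0,1]$ with $\|\mathcal R\|<\varepsilon$ at $t_0$. Then $\big||\zeta(t_0)|-1\big|<\varepsilon$ and $|\Pi(\nu(t_0))|<\varepsilon$. By Eq. (6),
$$|\zeta(t)-e^{i(t-t_0)}\zeta(t_0)|<\varepsilon\qquad\text{on }[0,14].$$
Since $1+4\pi<14$, there are times $t_1$ and $t_2=t_1+2\pi$ in $[0,14]$ at which $|\zeta-1|<2\varepsilon$. At both times $|\omega_j-1|<2\rho\varepsilon$.

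Let $\bar\nu_j$ be the mean of $\nu_j$ over $[t_1,t_2]$. Eq. (6) gives
$$|\omega_j(t_2)-e^{2\pi i\bar\nu_j}\omega_j(t_1)|<\varepsilon,\qquad |\bar\nu_j-\nu_j(t_0)|<\varepsilon.$$
It follows that $4\,\mathrm{dist}(\bar\nu_j,\mathbb Z)\le|e^{2\pi i\bar\nu_j}-1|<5\rho\varepsilon$. Hence there is $k\in\mathbb Z^m$ with $|k_j-\nu_j(t_0)|<3\rho\varepsilon\le1$ for all $j$. The mean value theorem on $[-2\rho,2\rho]^m$ now gives
$$|\Pi(k)|<\varepsilon+qK(2\rho)^{q-1}\cdot3\rho\varepsilon\le2qK(2\rho)^q\varepsilon\le1.$$
Since $\Pi(k)$ is an integer, it is zero. ∎

The curve $S$ has $p$ components, while the input is scalar. We transmit the components on different frequencies. For $b\in\mathbb R^p$ let
$$\gamma(b,\theta)=\cos\theta+\sum_{j=1}^pb_j\cos((j+1)\theta),\qquad r=2p+2.$$

**Lemma 3:** There is a polynomial map $\Gamma:\mathbb R^r\to\mathbb R^p$ with rational coefficients such that $\Gamma(\partial_\theta^{r-1}\gamma,\dots,\partial_\theta\gamma,\gamma)=b$ for all $b$ and $\theta$.

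*Proof:* Put $b_0=1$, $\alpha_j=b_j\cos((j+1)\theta)$ and $\beta_j=b_j\sin((j+1)\theta)$ for $0\le j\le p$. The Vandermonde matrix with nodes $-(j+1)^2$ maps $(\alpha_j)_j$ to the even derivatives of $\gamma$, and maps $(-(j+1)\beta_j)_j$ to the odd ones. So every $\alpha_j$ and $\beta_j$ is a rational linear combination of these derivatives. Finally,
$$b_j=\mathrm{Re}\big[(\alpha_j+i\beta_j)(\alpha_0-i\beta_0)^{j+1}\big].\qquad∎$$

Let $L$ be given by Lem. 2 and put $\ell=6q+6$. Consider the following ODE in the variables $x,y_0,\dots,y_r\in\mathbb R$ and $s\in\mathbb R^p$:
$$\begin{aligned}\dot x&=x^{M+1}\big(1-L(S,\Gamma(Y)-S)\big),\\ \dot y_0&=-y_0+ux^2,\\ \dot y_l&=-y_l+xy_{l-1},\qquad l=1,\dots,r,\\ \dot s&=-s+x^a\Gamma(Y).\end{aligned}\tag{7}$$
Here $S=s/x^a$ and $Y=(y_l/x^{2l+5})_{l=1}^r$. The integer $a\ge2$ is chosen so that $x^{a-2}\Gamma(Y)$ is a polynomial in the state, and $M=2a\ell+2r+6$. Then $x^{a\ell}L(S,\Gamma(Y)-S)$ is also a polynomial. Thus ODE (7) is polynomial, with linearization $\mathrm{diag}(0,-I)$.

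**Proposition 1:** Every frozen ODE of (7) is LAS. If $\Pi$ has no integer zero, then ODE (7) is robustly LAS. If $\Pi$ has an integer zero, then ODE (7) is not robustly stable, even when inputs are restricted to Lipschitz functions with $|u|,|\dot u|\le\delta$, for any fixed $\delta>0$.

*Proof:* For constant $u$, the curve on which $\dot y=0$ and $\dot s=0$ has $\Gamma(Y)=S$. On this curve $x\dot x=x^{M+2}(1-L(S,0))<0$ for $x\ne0$. Lem. 4 gives the first claim.

We next record estimates that hold for every input while the state is in the unit ball and $x\ne0$. There $S$ and $\Gamma(Y)$ are $O(|x|^{-a})$, so
$$\frac{\dot x}{x}=O(|x|^{M-a\ell}),\qquad \dot S-(\Gamma(Y)-S)=-a\frac{\dot x}{x}S=O(|x|^{M-a\ell-a}). \tag{8}$$
At arguments of size $O(|x|^{-a})$, the gradient of $L$ is $O(|x|^{-a(\ell-1)})$. Since $M>2a\ell$, it follows that
$$L(S,\Gamma(Y)-S)=L(S,\dot S)+O(|x|). \tag{9}$$
The curve $S$ is $C^1$, because $u$ appears in neither $\dot x$ nor $\dot s$. Also, the hyperplane $x=0$ is invariant.

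*Suppose $\Pi$ has no integer zero.* While the state is small and $x\neq0$, Eq. (9) gives
$$\tfrac{d}{dt}x^{-M}\ge M\big(L(S,\dot S)-2\big).$$
Applying Lem. 2 on consecutive intervals of length 14 gives $\int_0^tL(S,\dot S)\,d\tau\ge3t-42$. Hence
$$x(t)^{-M}\ge x(0)^{-M}+M(t-42). \tag{10}$$
Every nonlinear term in the equations for $y$ and $s$ is divisible by $x$. So, for some constant $C$,
$$\|(y,s)(t)\|\le e^{-t}\|(y,s)(0)\|+C\int_0^te^{-(t-\tau)}|x(\tau)|\,d\tau. \tag{11}$$
Since $M$ is even, Eqs. (10) and (11) show that a solution starting near the origin remains in the region where these estimates hold, and tends to zero. If $x(0)=0$, Eq. (11) alone suffices. The bounds do not depend on $u$, so the ODE is robustly LAS.

*Suppose $\Pi$ has an integer zero.* Take $S^*$ from Lem. 2. Put $b(t)=S^*(t)+\dot S^*(t)$ and $\gamma=\gamma(b(t),\theta)$. Treating $t,\theta,x$ as independent variables, define
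$$\mathcal D=\partial_\theta+x(1+\partial_t),\qquad \hat y_l=x^{2l+5}\mathcal D^{r-l}\gamma,\qquad \hat u=x^2\mathcal D^{r+1}\gamma.$$
The functions $\hat y_0,\dots,\hat y_r,\hat u$ are polynomials in $x$ whose coefficients are smooth and periodic in $t$ and $\theta$. They satisfy
$$x^{-1}\mathcal D\hat y_0=x^2\hat u,\qquad x^{-1}\mathcal D\hat y_l=x\hat y_{l-1}\quad(l\ge1). \tag{12}$$

Adjoin the equation $\dot\theta=1/x$, with $\theta(0)=0$, and apply the input $u=\hat u(t,\theta,x)$. Start from an arbitrarily small $x(0)>0$, with $y=\hat y$ and $S=S^*$ at time zero. The initial state has norm $O(x(0))$. Follow the solution while it is in the unit ball and $x\le x_*$, where $x_*>0$ is a small constant independent of $x(0)$.

Along this solution, $1+\frac{d}{dt}$ acts on functions of $(t,\theta,x)$ as $x^{-1}\mathcal D+\dot x\,\partial_x$. By Eq. (12), the scaled error $E=(y-\hat y)/x^{2r+6}$ therefore satisfies
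$$\dot E_l=-E_l+xE_{l-1}-(2r+6)\frac{\dot x}{x}E_l-\frac{\dot x\,\partial_x\hat y_l}{x^{2r+6}},\qquad E_{-1}:=0.$$
By Eq. (8) this reads $\dot E=-E+O(x\|E\|)+O(1)$. Since $E(0)=0$, we get $E=O(1)$ when $x_*$ is small. Thus $Y_l=\partial_\theta^{r-l}\gamma+O(x)$, and Lem. 3 gives $\Gamma(Y)=b(t)+O(x)$.

Using Eq. (8) again, $\tilde E=(S-S^*)/x$ satisfies $\frac{d}{dt}\tilde E=-\tilde E+O(x\|\tilde E\|)+O(1)$ and $\tilde E(0)=0$. Hence $\tilde E=O(1)$, so
$$S=S^*+O(x),\qquad \Gamma(Y)-S=\dot S^*+O(x).$$
Since $L(S^*,\dot S^*)=0$, we conclude that $\dot x=x^{M+1}(1+O(x))$. Moreover, the state is $O(x)$, $u=O(x^2)$ and $\dot u=O(x)$.

For small $x_*$, the solution therefore stays inside the unit ball, with $|u|,|\dot u|\le\min\{\delta,1\}$ and $\dot x\ge x^{M+1}/2$. It reaches $x=x_*$ in finite time, after which we hold $u$ constant. As $x(0)$ was arbitrarily small, robust stability fails. ∎

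We can now prove the main result. Let $\mathcal H\subset\mathbb N$ be the halting set.

**Theorem 2 (Undecidability):** There exist $n\in\mathbb N$ and a computable sequence of homogeneous quadratic maps $Q_j:\mathbb R^n\to\mathbb R^n$, with rational coefficients, such that the ODEs
$$\dot z=\mathrm{diag}(0,-1,\dots,-1)\,z+Q_j(z)+u(t)\,z_1^2\,e_2 \tag{13}$$
have the following properties.

1. Every frozen ODE is LAS, and so has a LF of the form (1) with $n-1$ quadratic variables.
2. If $j\notin\mathcal H$, then ODE (13) is robustly LAS.
3. If $j\in\mathcal H$, then ODE (13) is not robustly stable, even for Lipschitz inputs with $|u|,|\dot u|\le\delta$, for any fixed $\delta>0$.

In particular, both properties in Def. 1 are undecidable for ODEs of the form (13).

*Proof:* By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $\Pi(j,\nu_1,\dots,\nu_m)$ such that $j\in\mathcal H$ if and only if $\Pi(j,\cdot)$ has a zero in $\mathbb Z^m$. Let $q$ be its degree. Form ODE (7) for $\Pi(j,\cdot)$, and convert it to the form (13) using Lem. 6 of the Appendix. The three properties follow from Prop. 1. The dimension of ODE (7), and a bound on its degree, depend only on $m$ and $q$. Hence $n$ does not depend on $j$. ∎

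**Corollary 1:** No algorithm halts on exactly those ODEs (13) that are robustly LAS. Moreover, some robustly LAS ODE (13) has no semialgebraic common LF, and in particular no polynomial or rational one.

*Proof:* The first claim holds because the complement of $\mathcal H$ is not recursively enumerable. For the second, fix a bound on the number and degrees of the polynomials describing a semialgebraic function. The existence of such a common LF on some ball is a first-order sentence over the reals, so it is decidable by Tarski's theorem. If every robustly LAS ODE (13) had a semialgebraic common LF, then trying all bounds in turn would contradict the first claim. ∎

## VI. Using SDP to Decide Stability Without Uncertainty

We now determine the complexity of the same problem when $g=0$, which is the setting of [1, Cor. 1]. A *straight-line program* is a sequence $a_0=1,a_1,\dots,a_k$ in which each later term is the sum, difference or product of two earlier terms. PosSLP is the problem of deciding whether $a_k>0$ [15]. It reduces in polynomial time to exact SDP feasibility [16].

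**Theorem 3:** Consider ODEs $\dot z=f(z)$, of any dimension, where $f$ is quadratic, has rational coefficients and satisfies Eq. (3). PosSLP reduces in polynomial time to deciding whether such an ODE is LAS, even with $A_2=-I$. Conversely, this problem reduces in polynomial time to the conjunction of two PosSLP instances, and hence to the feasibility of one SDP.

*Proof:* We use the functions $\psi$ and $G$ of Lem. 4. Given a straight-line program, introduce variables $y_{i,j}$ for $0\le j\le i\le k$, and set
$$\dot x=-xy_{k,k},\qquad \dot y_{i,j}=-y_{i,j}+R_{i,j}.$$
Here $R_{0,0}=x^2$, and $R_{i,j}=y_{i-1,0}\,y_{i-1,j}$ for $j<i$. For $i\ge1$ let
$$R_{i,i}=\begin{cases}y_{i-1,j}\,y_{i-1,l}&\text{if the $i$-th step is }a_ja_l,\\ y_{i-1,0}(y_{i-1,j}\pm y_{i-1,l})&\text{if the $i$-th step is }a_j\pm a_l.\end{cases}$$
Induction gives $\psi_{i,j}(x)=a_jx^{2^{i+1}}$, so $G(x)=-a_kx^{2^{k+1}+1}$. By Lem. 4, the ODE is LAS exactly when $a_k>0$.

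For the converse, we approximate $\psi$ by Newton's method without divisions. Let $\psi_0=0$, $B_0=A_2^{-1}$ and $F_j=\partial_yf_2(x,\psi_j)$, and define
$$\psi_{j+1}=\psi_j-B_jf_2(x,\psi_j),\qquad B_{j+1}=B_j(2I-F_{j+1}B_j).$$
We claim that $f_2(x,\psi_j)$ and $I-F_jB_j$ are $O(x^{2^j})$. This is clear for $j=0$. If it holds for $j$, then $F_{j+1}-F_j=O(x^{2^j})$, and the claim for $j+1$ follows from
$$\begin{aligned}f_2(x,\psi_{j+1})&=(I-F_jB_j)f_2(x,\psi_j)+O(x^{2^{j+1}}),\\ I-F_{j+1}B_{j+1}&=(I-F_{j+1}B_j)^2.\end{aligned}$$
Since $A_2$ is invertible, $\psi_j-\psi=O(x^{2^j})$. With $N=2^{n+1}$, we obtain the polynomial
$$W(x):=-xf_1(x,\psi_{n+1}(x))-x^N=-xG(x)-x^N+O(x^{N+1}).$$

If $G\not\equiv0$, its order of vanishing is the multiplicity of the origin as an isolated complex zero of $f$. This is at most $2^n$ by Bézout's inequality [17, Sec. 12.3], so $W$ and $-xG$ have the same lowest term. If $G\equiv0$, the lowest term of $W$ is $-x^N$. In both cases, the ODE is LAS if and only if $W(x)>0$ for all small $x\neq0$.

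The polynomial $W$ is computed by polynomially many ring operations. Carry a numerator and a positive integer denominator through each operation. This gives a straight-line program of polynomial length $k$, starting from $1$ and $x$, for a positive multiple $\tilde W\in\mathbb Z[x]$ of $W$. The absolute values of the coefficients of $\tilde W$ sum to at most $K=2^{2^k}$, so $\tilde W$ has no root with $0<|x|\le1/(2K)$.

The ODE is therefore LAS exactly when both numbers $\tilde W(\pm1/(2K))$ are positive. Computing $K$ by repeated squaring and clearing denominators turns these conditions into two PosSLP instances. Their SDPs are then joined block-diagonally. ∎

This SDP is an exact test. We do not claim that it is numerically well conditioned.

## VII. Conclusion

We have shown that the converse theorem for partially quadratic LFs cannot be extended to general time-varying uncertainty, even with one center variable and a fixed linearization. One parameter can force every variable to enter a common LF non-quadratically. For quadratic ODEs it also turns a problem equivalent to PosSLP into an undecidable one. The dimension in Thm. 2 is large and we have not optimized it, and the system in Cor. 1 is not explicit. Finding the least such dimension, and finding conditions on the uncertainty under which common partially quadratic LFs do exist, are natural next steps.

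## Appendix

**Lemma 4 (Lyapunov's test for one zero eigenvalue):** Let $f=(f_1,f_2)$ be polynomial and satisfy Eq. (3), with $f_1$ scalar. Let $\psi$ be the analytic solution of $f_2(x,\psi(x))=0$ with $\psi(0)=0$, and let $G(x)=f_1(x,\psi(x))$. Then $\dot z=f(z)$ is LAS if and only if $xG(x)<0$ for all small $x\ne0$.

*Proof:* If $G\equiv0$, the origin lies on a curve of equilibria. Otherwise $G=cx^k+O(x^{k+1})$ with $c\ne0$. Then $\psi$ solves the center manifold equation up to the error $\psi'G=O(x^{k+1})$. By the approximation theorem [18, Ch. 1, Thm. 3], the center manifold is $y=\psi(x)+O(x^{k+1})$. The reduced ODE is therefore $\dot x=cx^k+O(x^{k+1})$, and it is LAS exactly when the full ODE is [18, Ch. 1, Thm. 2]. ∎

**Lemma 5:** Let $E_c$ be holomorphic functions on a disc about $0$ that converge uniformly to $E_0$ as $c\to0$. Suppose $h=h(c)\to0^+$ and $\max_{[-h,h]}|E_c|=o(h^k)$. Then $E_0(t)=O(t^{k+1})$.

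*Proof:* On $[-h,h]$, the Taylor polynomial $\sum_{j\le k}a_j(c)t^j$ of $E_c$ differs from $E_c$ by $O(h^{k+1})$, so it is $o(h^k)$. Rescaling to $[-1,1]$ and using equivalence of norms gives $a_j(c)h^j=o(h^k)$. Hence $a_j(c)\to0$ for all $j\le k$. ∎

**Lemma 6:** From ODE (7) and a bound $D\ge2$ on its degree, one can compute an ODE of the form (13). Its dimension depends only on $D$ and the dimension of (7). It contains a copy of (7) on a manifold through the origin that is invariant for every input. If (7) is robustly LAS then so is the new ODE, and the same implication holds for each frozen ODE.

*Proof:* Let $v=(x,y_1,\dots,y_r,s)$, and let $\mu(v)$ list the monomials in $v$ of degrees $2$ to $D$. Every monomial in $v$ of degree between $2$ and $2D$ is a product of two entries of $(v,\mu(v))$. The variable $y_0$ enters $\dot v$ only through the term $xy_0$, so it enters $\frac{d}{dt}\mu(v)$ only multiplied by entries of $\mu(v)$. Hence there are homogeneous quadratic maps $Q',Q''$ such that, along (7),
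$$\dot v=Av+Q'(y_0,v,\mu(v)),\qquad \tfrac{d}{dt}\mu(v)=-\mu(v)+Q''(y_0,v,\mu(v)),$$
where $A=\mathrm{diag}(0,-I)$. Define the new ODE by
$$\dot y_0=-y_0+ux^2,\qquad \dot v=Av+Q'(y_0,v,w),\qquad \dot w=-w+Q''(y_0,v,w).$$
It has the form (13), with $z_1=x$ and $z_2=y_0$. The manifold $w=\mu(v)$ is invariant and carries ODE (7).

Put $E=w-\mu(v)$ and $\bar z=(y_0,v)$. Then
$$\dot E=-E+O\big((\|\bar z\|+\|E\|)\|E\|\big).$$
While the state is small, we thus have $\|E(t)\|\le e^{-t/2}\|E(0)\|$, and $\bar z$ solves (7) with a forcing term $O(\|E\|)$.

Suppose (7) is robustly LAS, and let $\rho>0$ be small. Choose $\rho'>0$ and $T>0$ so that unforced solutions from $B_{\rho'}(0)$ remain in $B_{\rho/2}(0)$ and lie in $B_{\rho'/2}(0)$ at time $T$. By Gronwall's inequality, if $\|E(0)\|$ is small enough, forced solutions from $B_{\rho'}(0)$ remain in $B_\rho(0)$ on $[0,T]$ and lie in $B_{\rho'}(0)$ at time $T$. Repeating this on successive intervals proves robust stability.

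For any fixed $T'$, Gronwall's inequality also shows that $\bar z(t+T')$ is within $O(e^{-t/2})$ of the unforced solution started at $\bar z(t)$ and run for time $T'$. The latter is uniformly small when $T'$ is large, which proves uniform convergence to zero. The same argument applies to a single constant input. ∎
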